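\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of minimaxity for proper Bayes multiple shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the estimation of a multivariate normal mean under quadratic loss, a
multiple shrinkage estimator lets the data weigh several shrinkage targets.
Bhagwat, Strawderman and George recently proved that such an estimator can be
both proper Bayes and minimax. We give a short proof of their main theorem.
Completing one square, centered at the shrinkage vector of the target farthest
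from the observation, bounds Stein's unbiased estimate of the risk difference
by terms whose signs can be read from the hypotheses. The argument needs only a
weaker condition, which reduces to Baranchik's when the targets coincide. As a
result, mixtures of Strawderman priors are minimax with less rescaling than was
previously required.
\end{abstract}

\section{Introduction}

Let $X\sim N_d(\theta,I_d)$ with $d\ge 3$, and suppose that an estimator
$\delta(X)$ of the unknown mean $\theta\in\mathbf{R}^d$ is judged by its risk
\[
  R(\theta,\delta)=\mathbf{E}_\theta\|\delta(X)-\theta\|^2 .
\]
The estimator $X$ is minimax with constant risk $d$, so $\delta$ is minimax
exactly when its risk never exceeds $d$. It has been known since Stein
\cite{Stein56} and James and Stein \cite{JS61} that shrinking $X$ toward a
fixed target can preserve this guarantee and greatly lower the risk near the
target. For $d\ge5$, Strawderman \cite{Straw71} obtained estimators of this
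kind from proper priors.

To accommodate several plausible targets, George \cite{G86a,G86b,G86c} mixed
priors centered at each of them. The resulting multiple shrinkage estimator is
minimax if the component marginals are superharmonic, because sums inherit that
property. A proper prior never has a superharmonic marginal \cite{FSW98}. The
square root of its marginal may be superharmonic, which suffices for one
target, but the argument for sums then breaks down \cite[Section~6]{GLX12}.
Bhagwat, Strawderman and George \cite[Theorem~2]{BSG26} overcame this obstacle,
and so produced the first proper Bayes minimax multiple shrinkage estimators.
Their proof, the only one of which we are aware, expands the unbiased risk
estimate over all pairs of targets. It covers $\mathbf{R}^d$ by an inner and an
outer region, and bounds each cross term on the outer region through two cases
and a chain of triangle inequality estimates with an auxiliary parameter.

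In this paper we prove their theorem by comparing all the components with a
single one, namely the component whose target is farthest from the observation.
The two monotonicity hypotheses of the theorem then appear as the two factors
of one non-positive product. No double sum, covering lemma or triangle
inequality is needed, and the constant improves. We keep the framework of
\cite{BSG26}, including its monotonicity hypotheses, its use of the law of
cosines and its rescaling device. What is new is the comparison with the
farthest target and the factorization that it yields.

Section~\ref{sec:single} recalls the formulas of Brown, Stein and Baranchik.
Section~\ref{sec:multiple} proves our minimaxity condition
(Theorem~\ref{thm:main}) and the main theorem of \cite{BSG26}
(Theorem~\ref{thm:BSG}). The remaining sections are applications.
Section~\ref{sec:scale} treats rescaled marginals, and Section~\ref{sec:priors}
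gives proper priors that meet the condition for any finite set of targets when
$d\ge5$.

\section{Bayes shrinkage toward one target}\label{sec:single}

Throughout we write $p=d-2$. If a prior gives $X$ the marginal density $m$,
then by Brown \cite{Brown71} the posterior mean is
$\delta(x)=x+\nabla m(x)/m(x)$. We use this formula also for pseudo-marginals
$m$, which need not come from a prior. Stein's identity \cite{Stein81} states
that
\begin{equation}\label{eq:stein}
  R(\theta,\delta)-d=\mathbf{E}_\theta\,\hat\Delta\delta(X),
  \qquad\text{where}\quad
  \hat\Delta\delta=\frac{2\nabla^2m}{m}-\Bigl\|\frac{\nabla m}{m}\Bigr\|^2 .
\end{equation}
It holds whenever $m$ is positive and twice continuously differentiable outside
a finite set, and $\|\nabla m/m\|^2$ and each $\partial_j^2m/m$ are integrable
under $N_d(\theta,I_d)$.

Now let $m(x)=f(t)$ with $t=\|x\|^2$, where $f$ is positive and twice
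continuously differentiable on $(0,\infty)$. Every finite marginal of a
spherically symmetric prior has this form. In the notation of Baranchik
\cite{Bar70}, put
\[
  r(t)=-\frac{2tf'(t)}{f(t)},\qquad g(t)=\frac{r(t)}{t},
  \qquad\text{so that}\quad \frac{\nabla m(x)}{m(x)}=-g(t)\,x .
\]
A second differentiation gives $\partial_j^2m/m=(g^2-2g')x_j^2-g$. Summing over
$j$ and using $tg'=r'-g$, we obtain the familiar formula
\begin{equation}\label{eq:laplace}
  \frac{\nabla^2m(x)}{m(x)}=g(t)\{r(t)-p\}-2r'(t).
\end{equation}

In all that follows, $r$ is bounded, non-negative and non-decreasing, and $g$
is non-increasing. Hence $0\le-tg'\le g$, so $\|\nabla m/m\|^2$ and
$|\partial_j^2m/m|$ are at most a constant times $\|x\|^{-2}$. Since $d\ge3$,
the integrability needed for \eqref{eq:stein} is automatic.

\section{Minimaxity of multiple shrinkage}\label{sec:multiple}

Fix targets $\theta_1,\dots,\theta_k$ and positive weights $w_1,\dots,w_k$ with
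sum one, and let
\[
  D=\max_{i,j}\|\theta_i-\theta_j\|^2,\qquad
  m_i(x)=f(\|x-\theta_i\|^2),\qquad m_*(x)=\sum_{i=1}^k w_im_i(x).
\]
The multiple shrinkage estimator is
\[
  \delta_*(x)=x+\frac{\nabla m_*(x)}{m_*(x)} .
\]
The ratios $\nabla m_*/m_*$ and $\partial_j^2m_*/m_*$ are averages of the same
ratios for the $m_i$, with weights $q_i=w_im_i(x)/m_*(x)$ that sum to one. In
particular, $m_*$ inherits the integrability needed for \eqref{eq:stein}.

\begin{theorem}\label{thm:main}
Let $r(t)$ be non-negative and non-decreasing, and let $r(t)/t$ be
non-increasing, for $t>0$. If
\begin{equation}\label{eq:condition}
  r(t)\Bigl(1+\frac Dt\Bigr)\le 2(d-2)\qquad\text{whenever } r(t)>d-2,
\end{equation}
then $\delta_*$ is minimax.
\end{theorem}

\begin{proof}
By \eqref{eq:stein}, it is enough to show that $\hat\Delta\delta_*(x)\le0$ for
each $x$ that is not a target. Write
\[
  t_i=\|x-\theta_i\|^2,\qquad r_i=r(t_i),\qquad g_i=r_i/t_i,\qquad
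  v_i=g_i(x-\theta_i),\qquad v=\sum_iq_iv_i .
\]
Number the targets so that $\theta_1$ is farthest from $x$. Then $r_i\le r_1$
and $g_i\ge g_1\ge0$ for all $i$. From \eqref{eq:stein}, \eqref{eq:laplace} and
$r'\ge0$,
\begin{equation}\label{eq:start}
  \hat\Delta\delta_*(x)\le 2\sum_iq_i\,g_i(r_i-p)-\|v\|^2 .
\end{equation}
If $r_1\le p$, the right side is non-positive. Otherwise $r_1+g_1D\le2p$ by
\eqref{eq:condition}. Since $\|v-v_1\|^2\ge0$, and since
$2(x-\theta_1)^\top(x-\theta_i)=t_1+t_i-\|\theta_1-\theta_i\|^2\ge t_1+t_i-D$,
\[
  -\|v\|^2\le\|v_1\|^2-2v_1^\top v
  \le\sum_iq_i\,(g_1r_1-g_ir_1-g_1r_i+g_ig_1D).
\]
Substituting this in \eqref{eq:start} gives
\[
  \hat\Delta\delta_*(x)\le
  \sum_iq_i\bigl[(g_i-g_1)(r_i-r_1)+g_i(r_i+g_1D-2p)\bigr].
\]
Both terms in the bracket are non-positive, because $g_i\ge g_1\ge0$ and
$r_i\le r_1\le2p-g_1D$.
\end{proof}

The last assertion of the next result is the main theorem of Bhagwat,
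Strawderman and George \cite[Theorem~2]{BSG26}.

\begin{theorem}\label{thm:BSG}
Let $r(t)$ be non-decreasing and $r(t)/t$ non-increasing for $t>0$, with
$0\le r(t)\le b$ and $d-2<b<2(d-2)$. Then $\delta_*$ is minimax if
$r(t)\le d-2$ for all $t\le s_0$, where
\begin{equation}\label{eq:s0}
  s_0\ge\frac{(d-2)\,D}{2(d-2)-b}.
\end{equation}
In particular, the conclusion holds with \eqref{eq:s0} replaced by
\begin{equation}\label{eq:old}
  \sqrt{s_0}\ge\sqrt D\Bigl(1+\frac1\rho\Bigr)\qquad\text{for some}\quad
  0<\rho\le\frac{2(d-2)-b}{2b-2(d-2)} .
\end{equation}
\end{theorem}

\begin{proof}
We check \eqref{eq:condition}, which is clear if $D=0$. If $D>0$ and $r(t)>p$,
then $t>s_0>0$, so
\[
  r(t)+Dg(t)\le b+Dg(s_0)\le b+Dp/s_0\le2p .
\]
Finally, \eqref{eq:old} implies \eqref{eq:s0}, because
$(1+1/\rho)^2>1+1/\rho\ge b/(2p-b)>p/(2p-b)$.
\end{proof}

Although it is not needed for the proofs, the following identity explains why
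the square in Theorem~\ref{thm:main} is a natural one to complete. With
$\delta_i(x)=x-v_i$ denoting the single target estimators,
\[
  \hat\Delta\delta_*=\sum_iq_i\,\hat\Delta\delta_i+\sum_iq_i\|v_i-v\|^2 .
\]
This decomposition goes back to George \cite{G86a}; see Leung and Barron
\cite{LB06} for a related formula for general mixtures of estimators. The cost
of mixing is therefore a variance, which is at most the mean squared distance
from $v_1$. Moreover,
\[
  \|v_i-v_1\|^2=g_ig_1\|\theta_i-\theta_1\|^2+(g_i-g_1)(r_i-r_1)\le g_ig_1D .
\]
For constant $r$, the equality here is the classical distance formula for
inversion in a sphere. Component $i$ thus costs at most $g_ig_1D$ and gains at
least $g_i(2p-r_i)$, and choosing the farthest target makes $g_1$ as small as
possible.

\section{Choosing the scale of the marginal}\label{sec:scale}

As in \cite{BSG26}, widely separated targets can be handled by replacing $f(t)$
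with $f_a(t)=a^{-d/2}f(t/a)$ for some $a>0$. This replaces $r(t)$ with
$r_a(t)=r(t/a)$, which has the same bounds and monotonicity properties. Denote
the resulting multiple shrinkage estimator by $\delta_{*a}$.

\begin{corollary}\label{cor:scale}
Let $r(t)$ be non-decreasing and $r(t)/t$ non-increasing, with $0\le r(t)\le b$
and $d-2<b<2(d-2)$. If $t^\star>0$ and $r(t^\star)\le d-2$, then $\delta_{*a}$
is minimax whenever
\begin{equation}\label{eq:scale}
  a\ge\frac{D}{t^\star}\cdot\frac{d-2}{2(d-2)-b}.
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:BSG} to $r_a$ with $s_0=at^\star$.
\end{proof}

This contains \cite[Theorem~3]{BSG26}, where the threshold is
$(D/t^\star)(1+1/\rho)^2$. That threshold is at least $b^2/\{p(2p-b)\}$ times
the one in \eqref{eq:scale}, a factor that exceeds one and tends to infinity as
$b\uparrow2p$. Theorem~\ref{thm:main} can even reach the endpoint $b=2p$.

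\begin{example}[A pseudo-marginal]
Take $f(t)=(1+t)^{-b/2}$, as in \cite[Example~1]{BSG26}. Then
$r_a(t)=bt/(a+t)$ increases, $r_a(t)/t$ decreases, and
$r_a(t)(1+D/t)=b(t+D)/(t+a)$. By Theorem~\ref{thm:main}, $\delta_{*a}$ is
minimax for all $a\ge D$ and $0<b\le2(d-2)$.
\end{example}

\section{Proper Bayes estimators from normal variance mixtures}
\label{sec:priors}

It remains to exhibit proper priors to which these results apply. Given a
probability density $h$ on $(0,1)$ and $a\ge1$, let $\pi_a$ be the prior
considered in \cite{BSG26},
\[
  \theta\mid\lambda\sim N_d\bigl(0,(a/\lambda-1)I_d\bigr),\qquad\lambda\sim h .
\]
Its marginal is $f_a(\|x\|^2)$, where
\[
  f(t)=(2\pi)^{-d/2}\int_0^1\lambda^{d/2}e^{-\lambda t/2}h(\lambda)\,d\lambda .
\]
Thus $\delta_{*a}$ is the posterior mean under the proper prior
$\sum_iw_i\pi_a(\theta-\theta_i)$. The properties of $r$ that we need are of a
well-known type \cite{Straw71,FSW98} and appear in \cite[Lemma~6]{BSG26}. For
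completeness we derive them by the standard monotone likelihood ratio method,
in a form that requires no boundary conditions on $h$.

\begin{lemma}\label{lem:mixture}
Let $h$ be positive and locally absolutely continuous. Suppose that, outside a
null set, $\ell(\lambda)=-\lambda h'(\lambda)/h(\lambda)$ is non-decreasing and
at least $A$. Then $A<1$, $r(t)$ is non-decreasing, $r(t)/t$ is non-increasing,
and $0\le r(t)\le\min\{t,\,d+2-2A\}$.
\end{lemma}

\begin{proof}
By Chebyshev's covariance inequality, multiplying a density by a non-negative,
non-increasing function and renormalizing cannot raise its mean. We use this
three times.

First, $r(t)/t$ is the mean of the density proportional to
$\lambda^{d/2}e^{-\lambda t/2}h(\lambda)$ on $(0,1)$. It therefore lies in
$(0,1)$ and is non-increasing in $t$.

Second, the substitution $u=\lambda t$ shows that $r(t)$ is the mean of the
density proportional to
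\[
  \phi_t(u)=u^{d/2}e^{-u/2}h(u/t)\,\mathbf{1}\{0<u<t\}.
\]
For $s<t$, the ratio $\phi_s/\phi_t$ has logarithmic derivative
$\{\ell(u/t)-\ell(u/s)\}/u\le0$ almost everywhere on $(0,s)$, and it vanishes
on $[s,t)$. Hence $r(s)\le r(t)$.

Third, $\ell\ge A$ says that $\lambda^Ah(\lambda)$ is non-increasing. As $h$ is
integrable, this forces $A<1$. It also shows that $\phi_t$ is the product of a
non-increasing function and $u^{d/2-A}e^{-u/2}$, the kernel of a chi-squared
density with mean $d+2-2A$. Hence $r(t)\le d+2-2A$.
\end{proof}

The following result contains \cite[Theorem~4]{BSG26}.

\begin{theorem}\label{thm:proper}
Let $h$ be as in Lemma~\ref{lem:mixture}, let $d+2-2A\le b<2(d-2)$, and put
$t^\star=\sup\{t>0:r(t)\le d-2\}$. Then $\delta_{*a}$ is proper Bayes, minimax
and admissible for every $a\ge1$ that satisfies \eqref{eq:scale}. In
particular, this is so whenever
\[
  a\ge\max\Bigl\{1,\ \frac{D}{2(d-2)-b}\Bigr\}.
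\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mixture}, $b>p$, and $t^\star\ge p$ because $r(t)\le t$. Also
$t^\star<\infty$, for otherwise $t^{p/2}f(t)$ would be non-decreasing and
$f(\|x\|^2)$ would not be integrable. So $r(t^\star)=p$, and
Corollary~\ref{cor:scale} gives minimaxity. The Bayes risk is then finite, so
$\delta_{*a}$ is the unique Bayes rule up to Lebesgue null sets, and hence
admissible. The last assertion follows from $t^\star\ge p$.
\end{proof}

\begin{example}[Strawderman priors]
Let $h(\lambda)=(1-\alpha)\lambda^{-\alpha}$, where $0\le\alpha<1$ and
$\alpha>3-d/2$. Such an $\alpha$ exists for every $d\ge5$. Here
$\ell\equiv\alpha$, so we may take $b=d+2-2\alpha$. For any targets and
weights, $\delta_{*a}$ is then proper Bayes and minimax as soon as
\[
  a\ge\max\Bigl\{1,\ \frac{D}{d-6+2\alpha}\Bigr\}.
\]
When $d=6$ and $\alpha=1/2$, the finer bound \eqref{eq:scale} asks for
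$a\ge\max\{1,4D/t^\star\}$, compared with $a\ge\max\{1,49D/t^\star\}$ in
\cite{BSG26}.
\end{example}

\section{Concluding remarks}

For one target and non-decreasing $r$, Baranchik's condition for minimaxity is
$0\le r(t)\le2(d-2)$. Theorem~\ref{thm:main} shows that when $r(t)/t$ is
non-increasing, passing to several targets costs at most the factor $1+D/t$ in
this condition, and only at those $t$ where $r(t)>d-2$. The condition does not
involve the number of targets or their weights. Like the condition of
\cite{BSG26}, it works by making the unbiased estimate of the risk difference
non-positive at every point, and we do not claim that it is necessary for
minimaxity.

\begin{thebibliography}{99}

\bibitem{Bar70}
A.~J. Baranchik.
A family of minimax estimators of the mean of a multivariate normal
distribution.
\emph{Ann. Math. Statist.}, 41:642--645, 1970.

\bibitem{BSG26}
P.~Bhagwat, W.~E. Strawderman, and E.~I. George.
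Proper Bayes minimax multiple shrinkage estimation.
arXiv:2607.23717, 2026.

\bibitem{Brown71}
L.~D. Brown.
Admissible estimators, recurrent diffusions, and insoluble boundary value
problems.
\emph{Ann. Math. Statist.}, 42:855--903, 1971.

\bibitem{FSW98}
D.~Fourdrinier, W.~E. Strawderman, and M.~T. Wells.
On the construction of Bayes minimax estimators.
\emph{Ann. Statist.}, 26:660--671, 1998.

\bibitem{G86a}
E.~I. George.
Minimax multiple shrinkage estimation.
\emph{Ann. Statist.}, 14:188--205, 1986.

\bibitem{G86b}
E.~I. George.
Combining minimax shrinkage estimators.
\emph{J. Amer. Statist. Assoc.}, 81:437--445, 1986.

\bibitem{G86c}
E.~I. George.
A formal Bayes multiple shrinkage estimator.
\emph{Comm. Statist. Theory Methods}, 15:2099--2114, 1986.

\bibitem{GLX12}
E.~I. George, F.~Liang, and X.~Xu.
From minimax shrinkage estimation to minimax shrinkage prediction.
\emph{Statist. Sci.}, 27:82--94, 2012.

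\bibitem{JS61}
W.~James and C.~Stein.
Estimation with quadratic loss.
In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, volume~1, pages
361--379, 1961.

\bibitem{LB06}
G.~Leung and A.~R. Barron.
Information theory and mixing least-squares regressions.
\emph{IEEE Trans. Inform. Theory}, 52:3396--3410, 2006.

\bibitem{Stein56}
C.~Stein.
Inadmissibility of the usual estimator for the mean of a multivariate normal
distribution.
In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, volume~1, pages
197--206, 1956.

\bibitem{Stein81}
C.~Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9:1135--1151, 1981.

\bibitem{Straw71}
W.~E. Strawderman.
Proper Bayes minimax estimators of the multivariate normal mean.
\emph{Ann. Math. Statist.}, 42:385--388, 1971.

\end{thebibliography}

\end{document}
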